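# The Worst-Case Price of Locally Learned Weights in One-Shot Domain-aware Ensembles Is Polynomial but Sublinear in the Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-aware federated distillation weights each local model by a discriminator of its client's domain. With optimal discriminators, such ensembles enjoy bounds in which data heterogeneity does not appear. We ask whether this remains possible when each client must learn its weights from its own sample. We study one-shot, realizable binary classification on finite domains, with $K$ clients, a class of VC dimension $d$, and a perfect generator of the global distribution.

In the worst case, the answer is no. For large $K$ and $d\ge K^{\sqrt K}$, there is a class on which every ensemble that adds up locally computed scores needs $\Omega(d\sqrt K/\log^4K)$ samples **per client** to reach a small constant error. With oracle weights, $O(d)$ samples suffice. However, the price is never linear in $K$. For every class and arbitrary client distributions, a domain-aware ensemble reaches expected error $\varepsilon$ with $O(dK^{1/\varphi}\varepsilon^{-4}\log^2K)$ samples per client, where $\varphi$ is the golden ratio and $1/\varphi\approx0.618$. This ensemble is not computationally efficient, and the exact exponent remains open.

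## 1. Introduction

Federated distillation combines the predictions of local models into a teacher, which then supervises a global model [1]. On Non-IID data, a plain average is a poor teacher, because most local models know little about any given input.

DaFKD [2] therefore gives each client a discriminator, trained against a shared generator, and uses its output as a sample-dependent weight. Its generalization bound contains no discrepancy between client distributions, but carries a factor $K+1$. FedGO [3] removes this factor by weighting with the odds of the discriminators. These results suggest that local weighting can eliminate the Non-IID problem.

Both analyses assume optimal discriminators, which amounts to each client knowing its own input density. An actual client has only a sample. Moreover, failure to estimate a density does not settle the matter: a client needs only weights that lead to a correct vote, and it may use its labels and the hypothesis class to find them. This leaves the central question unanswered.

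*Can any method of learning the weights locally make the sample size per client independent of the number of heterogeneous domains?*

We answer it for one-shot, realizable binary classification on finite domains, with the global input distribution known exactly. Our contributions are:

- We prove that no such method exists. For large $K$ and $d\ge K^{\sqrt K}$, some class forces every additive ensemble to have expected error $\Omega(\min\{1,d\sqrt K/(m\log^4K)\})$ with $m$ samples per client. The clients may use arbitrary models and unlimited computation.
- We prove that $O(dK^{1/\varphi}\varepsilon^{-4}\log^2K)$ samples per client always suffice, if computation is unrestricted. No assumption is placed on the client distributions. The best comparable guarantee that we can derive from earlier work is linear in $K$.

## 2. Related Work

**Domain-aware Federated Distillation.** The closest works are DaFKD [2] and FedGO [3], whose guarantees hold for population-optimal discriminators. The analysis in [2] also takes the generator to reproduce the mixture of the clients, a goal studied in [4]. We grant this property throughout, so our lower bound cannot be attributed to a poor generator.

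**Multiple-Source Adaptation.** Weighting source predictors by their densities is due to Mansour *et al*. [5]. Hoffman *et al*. [6] and Cortes *et al*. [7] allow estimated weights. Their guarantees contain Rényi divergences between the estimated and true distributions, and the domain classifier of [7] is trained on pooled data. We study the best possible local weights, with no model of the domains.

**Selective and Distributed Learning.** Goldwasser *et al*. [8] construct an abstaining classifier with error $O(\gamma)$ on an arbitrary test distribution and abstention rate $\tilde O(d/(m\gamma))$ on the training distribution. Running it at each client with $\gamma=\varepsilon/K$ gives an ensemble that uses $\tilde O(dK/\varepsilon^2)$ samples per client. Our Lemma 6 is a Bayesian analogue of their trade-off, and the sublinear dependence on $K$ comes from iterating it with a second step. Interactive protocols, such as distributed boosting [9], lie outside our model.

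**Proof Techniques.** The lower bound borrows from hat-guessing games [10] and the number-on-the-forehead model [11] the idea that each player sees everything except its own variable. The upper bound uses a dual measure in the spirit of hard-core arguments [12], and a chain-rule argument familiar from correlation rounding [13].

## 3. Methodology

### 3.1. Problem Formulation

Let $\mathcal X$ be a finite set, of arbitrary size, and let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. The generator is a distribution $p$ on $\mathcal X$ known to everyone. An *instance* is a tuple $\omega=(h,p_1,\dots,p_K)$ with

$$h\in\mathcal H,\qquad \frac1K\sum_{k=1}^Kp_k=p.\tag{1}$$

Client $k$ holds a sample $S_k$ of $m$ examples $(x,h(x))$ with $x\sim p_k$. All examples are independent. The error of a classifier is its probability of disagreeing with $h$ under $p$.

### 3.2. Local Weights

In a domain-aware ensemble, client $k$ learns a weight $w_k(x)\ge0$ and a soft prediction $s_k(x)\in[0,1]$ for the label $+1$. The server forms

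$$\frac{\sum_kw_k(x)s_k(x)}{\sum_kw_k(x)}\tag{2}$$

and predicts $+1$ if this exceeds $1/2$. We read $0/0$ as $1/2$.

Our lower bound holds for a larger family. In an **additive ensemble**, client $k$ computes any score function $f_k:\mathcal X\to\mathbb R$ from $S_k$, its index, $\mathcal H$, $p$, and private or shared randomness. The prediction is

$$\operatorname{sgn}\Big(\sum_kf_k(x)\Big),\qquad \operatorname{sgn}(0)=-1.\tag{3}$$

Taking $f_k=w_k(2s_k-1)$ recovers (2). Thus (3) covers discriminator, odds, entropy and variance weights, with or without parameter sharing. It also covers weighted logits, voting with abstention, and following the most confident client.

### 3.3. Minimax Domain-aware Ensemble

For the upper bound, we choose weights that optimize the vote directly. A *vote table* assigns a number $v_k(S,x,y)\ge0$ to each client, sample, input and label. Write $V^y(x)=\sum_kv_k(S_k,x,y)$ and

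$$\mathcal L_\omega(v)=\mathbb E\Big[\big(1-V^{h(x)}(x)\big)_++V^{-h(x)}(x)\Big],\tag{4}$$

where the expectation is over the samples and $x\sim p$. The first term asks for enough correct votes, and the second charges for wrong ones.

> **Algorithm 1: Minimax domain-aware ensemble**
>
> **Before seeing data:** compute a table $v$ minimizing $\sup_\omega\mathcal L_\omega(v)$. It depends only on $\mathcal H,p,K,m$.
>
> **In each client $k$:** set $w_k(x)=v_k(S_k,x,+1)+v_k(S_k,x,-1)$ and $s_k(x)=v_k(S_k,x,+1)/w_k(x)$.
>
> **In the server:** output (2).

### 3.4. Theoretical Analysis

We first show that local weights have an unavoidable polynomial cost.

**Theorem 1.** *There are absolute constants $c>0$ and $K_0$ such that the following holds for all $K\ge K_0$, $d\ge K^{\sqrt K}$ and $m\ge1$. There are a finite set $\mathcal X$, a class $\mathcal H$ with $|\mathcal H|\le2^d$, and a distribution $p$, such that every additive ensemble has, on some instance (1), expected error at least*

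$$c\,\min\Big\{1,\ \frac{d\sqrt K}{m\ln^4K}\Big\}.\tag{5}$$

In particular, the class has VC dimension at most $d$. The proof is in Appendix A.

The construction associates each input with committees of $\Theta(\sqrt K)$ clients. A random "hat" assigns the input to one member. The other members never see such inputs, so they cannot tell whether the hat or a change in the labeling rule keeps them away. The owner cannot tell either, because it has too many hats to sample. Three teams arranged in a cycle then force each committee to outvote the next, which is impossible.

The cost is nevertheless sublinear. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every finite $\mathcal X$, every $\mathcal H$ of VC dimension at most $d$ with $d\ge1$, every $p$, every $K\ge2$ and every $\varepsilon\in(0,1)$. If*

$$m\ge C\,d\,K^{1/\varphi}\,\varepsilon^{-4}\ln^2K,\tag{6}$$

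*then on every instance (1), Algorithm 1 has expected error at most $\varepsilon$. The expected probability that (2) assigns to the wrong label is also at most $\varepsilon$.*

The proof is in Appendix B.

For comparison, take the oracle weights $p_k/(Kp)$ of [3, 5] and consistent local hypotheses. The probability that (2) assigns to the wrong label then averages to the mean local error. By the classical VC bound [14], the expected error for $m\ge d$ is $O((d/m)\ln(em/d))$. At a fixed small error, and for $K$ and $d$ as in Theorem 1, the worst-case sample sizes are as follows.

| Weights | Samples per client |
|---|---|
| Oracle weights [3, 5] | $O(d)$ |
| Learned, via selective classification [8] | $\tilde O(dK)$ |
| Learned, Theorem 2 | $O(dK^{1/\varphi}\ln^2K)$ |
| Any additive ensemble, Theorem 1 | $\Omega(d\sqrt K/\ln^4K)$ |

At $m=\lfloor d\sqrt K/\ln^4K\rfloor$, the oracle ensemble has error $O(\ln^5K/\sqrt K)$, while every learned additive ensemble has constant worst-case error. Consequently, any distribution-free bound of the form $C(K)\sqrt{d/m}$ for learned weights must have $C(K)=\Omega(K^{1/4}/\ln^2K)$.

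**Discussion.** Theorem 1 concerns the one-shot teacher ensemble, which is the object bounded in Theorem 2 of [2]. It therefore applies to a student that reproduces this teacher. It does not cover repeated communication, or a server that processes the local models jointly, for example by fitting a gate or projecting onto $\mathcal H$. The hard class is artificial and has very large dimension. Theorem 2 is purely statistical: its table is exponentially large, and its local predictors need not belong to $\mathcal H$.

## 4. Conclusion

In one-shot realizable classification, even a perfect generator does not let locally learned weights match oracle weights. The worst-case overhead in samples per client lies between $K^{1/2}$ and $K^{1/\varphi}$, up to logarithmic factors. We do not determine the exact exponent, nor the overhead when $d$ is small relative to $K^{\sqrt K}$.

## A. Proof of Theorem 1

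### A.1. A Cyclic Obstruction

Let $G=\prod_iG_i$ be a finite product of finite sets with $\sum_i1/|G_i|\le0.002$. Let $\mathcal A$ be the linear span of the real functions on $G$ that ignore at least one coordinate. It contains the constants.

**Lemma 1.** *There is $\Psi:G\to\{\pm1\}$ that disagrees with $\operatorname{sgn}f$ on at least a $0.4$ fraction of $G$, for every $f\in\mathcal A$.*

*Proof.* We have $\dim\mathcal A\le0.002|G|$. The signs of a linear space have VC dimension at most its dimension [14]. By Sauer's lemma there are at most $2^{H_2(0.002)|G|}$ sign patterns, where $H_2$ is binary entropy. Each is within relative distance $0.4$ of at most $2^{H_2(0.4)|G|}$ functions. Since $H_2(0.002)+H_2(0.4)<1$, some function is left over. ∎

Fix such a $\Psi$. Indices $a$ range over $\mathbb Z_3$.

**Lemma 2.** *Let $U_a,W_a,Z_a:G\to\mathbb R$ satisfy $U_a-W_a\in\mathcal A$ for all $a$. Let $g^0,g^1,g^2$ be independent and uniform on $G$. Then for some $a$,*

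$$\Pr\Big[\operatorname{sgn}\big(U_a(g^a)+W_{a+1}(g^{a+1})+Z_a(g^{a+2})\big)\ne\Psi(g^a)\Big]\ge0.02.$$

*Proof.* Let $\mathrm{lo}_a$ be the least number with $\Pr[W_a\le\mathrm{lo}_a]\ge0.1$. Let $\mathrm{hi}_a$ be the greatest number with $\Pr[W_a\ge\mathrm{hi}_a]\ge0.1$. Choose $a$ minimizing $\mathrm{hi}_a-\mathrm{lo}_a$.

Suppose the claim fails for this $a$. Fix a value $\zeta$ of $Z_a$ for which the conditional error is below $0.02$. Call $g$ *bad* if either

- $\Psi(g)=+1$ and $U_a(g)+\mathrm{lo}_{a+1}+\zeta\le0$, or
- $\Psi(g)=-1$ and $U_a(g)+\mathrm{hi}_{a+1}+\zeta>0$.

A bad $g^a$ causes an error with probability at least $0.1$, so less than a $0.2$ fraction of $G$ is bad. Also, $W_a\notin[\mathrm{lo}_a,\mathrm{hi}_a]$ on less than a $0.2$ fraction. At all remaining points, consider

$$f=U_a-W_a+\zeta+\mathrm{lo}_{a+1}+\mathrm{hi}_a\in\mathcal A.$$

If $\Psi=+1$, then $f\ge U_a+\zeta+\mathrm{lo}_{a+1}>0$. If $\Psi=-1$, the choice of $a$ gives

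$$f\le U_a+\zeta+\mathrm{lo}_{a+1}+\mathrm{hi}_a-\mathrm{lo}_a\le U_a+\zeta+\mathrm{hi}_{a+1}\le0.$$

This contradicts Lemma 1. ∎

### A.2. The Hypothesis Class

**Parameters.** Throughout, $K$ is sufficiently large. Put

$$L=\lfloor\sqrt{K/11}\rfloor,\qquad b=\lceil3\ln L\rceil,\qquad R=\lfloor L^2/(2b^2)\rfloor,$$

so that $11L^2\le K\le12L^2$. Let $\mathcal J$ be the set of pairs $(q,j)$, where $q\in(b,2b]$ is prime and $j\in\mathbb Z_q\setminus\{1\}$. By the prime number theorem, the product of these primes exceeds $L$, their reciprocals sum to $o(1)$, and $|\mathcal J|=O(b^2/\ln b)$. In particular $R|\mathcal J|\le L^2$.

For each integer $n\in[0,L]$ other than $1$, one of these primes does not divide $n-1$. Choose one such $q$, and call $(q,n\bmod q)\in\mathcal J$ the *type* of $n$. Set

$$G=\mathbb Z_b\times\mathbb Z_b\times\mathbb Z_b\times\prod_{(q,j)\in\mathcal J}\mathbb Z_q^2,$$

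where each $\mathbb Z_q^2$ counts as one coordinate. Then $\sum_i1/|G_i|\le3/b+\sum_q1/q\le0.002$, so Section A.1 applies.

**Inputs.** A *slot* is an element of $[2L]\times\mathbb Z_L$, and its first entry is its *column*. A *committee* is a set of $L$ slots in distinct columns. A *face* is a set of $L-1$ slots in distinct columns. There are $\Pi=\binom{2L}{L-1}L^{L-1}$ faces and at least $L\Pi$ committees.

For $s\in\mathbb Z_L$, let $F+s$ be the face obtained by adding $s$ to all second entries of $F$. The $L$ shifts of a face are pairwise disjoint and occupy the same columns.

Let $N\ge1$ be an integer, chosen below. A *local point* is $u=(r,i,E,o)$, where $r\in[R]$, $i\in[N]$, $E$ is a committee, and $o\in[L]^E$. Let $\mathcal U$ be the set of local points. Put $\mathcal X=\mathcal U^3\cup\{\bot\}$, and let $\mu$ be uniform on $\mathcal U^3$.

An *atom* is a tuple $(r,i,F,e)$ with $F$ a face and $e\in[L]$. Its *cell* is the set of $L$ atoms obtained by shifting $F$. There are $D=RN\Pi$ cells. The local point $u$ has the $L$ atoms

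$$\alpha_k(u)=(r,i,E\setminus\{k\},o_k),\qquad k\in E.$$

They lie in distinct cells, since their faces occupy different sets of columns.

**Teams.** There are three teams, indexed by $a\in\mathbb Z_3$. Each has its own copy of the following parameters:

- a *hat* $\xi\in\{0,1\}$ for each atom;
- a *flag* $\tau\in\{0,1\}$ for each cell;
- *masks* $\sigma_1,\sigma_2$, which assign a value in $\mathbb Z_b$ to every set of slots in distinct columns among the first $L$, respectively the last $L$, columns;
- a mask $\sigma_3:[R]\to\mathbb Z_b$;
- for each $(q,j)\in\mathcal J$, masks $\beta_{q,j}\in\mathbb Z_q^2$ and $\sigma_{q,j}(i,F,e)\in\mathbb Z_q^2$, which do not depend on $r$.

For $u=(r,i,E,o)$, let $z(u)=1$ if some cell of $u$ has flag $1$, and $z(u)=0$ otherwise. Let

$$O(u)=\{k\in E:\xi(\alpha_k(u))=1\}.$$

Let $E_1,E_2$ be the parts of $E$ in the two halves of the columns. Define $\Phi(u)\in G$ by

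$$\Phi(u)=\Big(\sigma_1(E_1),\ \sigma_2(E_2),\ \sigma_3(r),\ \Big(\beta_{q,j}+\sum_{k\in E}\sigma_{q,j}(i,E\setminus\{k\},o_k)\Big)_{(q,j)}\Big).$$

Superscripts will indicate the team.

**Labels.** Team $a$ is *in charge* of $x=(x_0,x_1,x_2)$ if $z^a(x_a)=0$ and $z^{a+1}(x_{a+1})=1$. At most one team is in charge. Set $h(x)=\Psi(\Phi^a(x_a))$ if team $a$ is in charge. All other inputs, including $\bot$, have label $+1$. The labels do not depend on the hats.

Let $\mathcal H$ consist of all such $h$, with arbitrary masks and at most $2D/L$ flags equal to $1$ in each team. The flags take $O((D/L)\ln L)$ bits to describe. The masks take

$$O\big((|\mathcal J|N\Pi L+(L+1)^L+R)\ln b\big)$$

bits. Now $N\Pi L=DL/R\le4b^2D/L$, and both $(L+1)^L$ and $R$ are at most $D/L$. Hence

$$\log_2|\mathcal H|\le C_1b^4D/L$$

for an absolute constant $C_1$. When $N=1$, the right side is below $K^{\sqrt K}$. Choose the largest $N$ for which it is at most $d$. Then $|\mathcal H|\le2^d$ and

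$$D\ge\frac{dL}{2C_1b^4}.\tag{7}$$

### A.3. The Client Distributions

Draw all hats and flags independently, each equal to $1$ with probability $1/L$. Draw all masks independently and uniformly. We call this law the *prior*.

The hats and flags are *good* if, in each team:

- at most $2D/L$ flags equal $1$; and
- for every column, at most a $2/L$ fraction of the atoms whose face avoids that column have hat $1$.

The relevant counts have means at least $\Pi/L$. Chernoff's inequality and a union bound show that goodness has probability $1-o(1)$.

Partition $\mathcal U^3$ into the following regions.

- The *member region* $(a,k)$, for a slot $k$: team $a$ is in charge and $O^a(x_a)=\{k\}$.
- The *referee region* $(a,r,q,j)$: team $a$ is in charge, the first entry of $x_a$ is $r$, and $|O^a(x_a)|\ne1$ has type $(q,j)$.
- The *remainder*: no team is in charge.

Assume goodness. A slot belongs to a uniform committee with probability $1/(2L)$, so each member region has $\mu$-mass at most $L^{-2}$. Permanently assign one client to each of the $6L^2$ member regions.

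Share every other region, of mass $s$ say, equally among $\lceil L^2s\rceil$ further clients, by a rule that depends only on the hats and flags. There are at most $3L^2+1$ such regions, so this takes at most $4L^2+1$ clients. Any clients left over are idle.

Let $\chi_k(x)$ be client $k$'s share of $x$. Then $\sum_k\chi_k=1$ on $\mathcal U^3$, and $\mathbb E_\mu\chi_k\le L^{-2}$. Define

$$\rho=\min\Big\{\frac1{12},\frac D{288m}\Big\},\qquad p_k=K\rho\,\chi_k\,\mu+(1-K\rho\,\mathbb E_\mu\chi_k)\,\delta_\bot.$$

These are probability distributions, and they do not depend on the masks. Their average is always

$$p=\rho\mu+(1-\rho)\delta_\bot.$$

Thus every good choice of parameters is an instance (1) for the same $\mathcal H$ and $p$.

### A.4. Two Changes That Clients Cannot See

Fix a test input $x\in\mathcal U^3$. Call team $a$ *special* if $z^a(x_a)=0$ and $|O^a(x_a)|=1$. This has probability $(1-1/L)^{2L-1}\ge1/8$, independently across teams.

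Consider a special team $a$. Write $x_a=(r,i,E,o)$, $O^a(x_a)=\{k\}$, $F=E\setminus\{k\}$ and $\alpha=\alpha_k(x_a)$. The member clients $(a,k')$ with $k'\in E$ are its *committee clients*.

**Swapping.** To *swap* the team, change the hat of $\alpha$ from $1$ to $0$, and the flag of its cell from $0$ to $1$. This map preserves prior probabilities. It is injective, because afterwards exactly one cell of $x_a$ is flagged.

Let $n_a$ be the number of atoms in that cell with hat $1$ before the swap. Conditionally on all teams being special, $\mathbb En_a=1+(L-1)/L\le2$.

**Lemma 3.** *Fix any hats and flags for the other teams. Swapping team $a$ leaves the member regions $(a,k')$ with $k'\in F$ unchanged. The region $(a,k)$ only loses points, of total $\mu$-mass at most $n_a/(DL^2)$.*

*Proof.* Only inputs $x'$ for which $x'_a$ has an atom in the cell of $\alpha$ are affected. After the swap, team $a$ is in charge of none of them.

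For such an input, the committee of $x'_a$ is $(F+s)\cup\{k''\}$ for some $s$. The slot $k''$ lies in a column unused by $F$, and its atom is $(r,i,F+s,o_k)$.

If $k'\in F$ belongs to this committee, then $k'\in F+s$, which forces $s=0$. The atom of $k''$ is then $\alpha$, so $k''\in O^a(x'_a)$ before the swap. Since $k''\ne k'$, the input was not in region $(a,k')$.

If $k$ belongs to the committee, then $k''=k$. For the input to lie in region $(a,k)$, the atom $(r,i,F+s,o_k)$ must have hat $1$. There are $n_a$ such shifts. Each accounts for mass at most $1/(RN\cdot L\Pi\cdot L)=1/(DL^2)$. ∎

**Moving the masks.** For $t\in G$, change the masks of team $a$ as follows, always using the hats $\xi$ from before the swap.

- Add $t_1,t_2,t_3$ to $\sigma_1(E_1),\sigma_2(E_2),\sigma_3(r)$, respectively.
- Add $\xi(r,i',F',e')\,t_{q,j}$ to every entry $\sigma_{q,j}(i',F',e')$.
- Subtract $j\,t_{q,j}$ from $\beta_{q,j}$.

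For any local point $u$ with first entry $r$, coordinate $(q,j)$ of $\Phi^a(u)$ changes by

$$(|O^a(u)|-j)\,t_{q,j},\tag{8}$$

where $O^a$ is computed before the swap. At $u=x_a$, the factor $1-j$ is invertible modulo $q$. Hence the map from $t$ to the new value $g^a=\Phi^a(x_a)$ is a bijection in each coordinate separately. We parametrize the moves by $g^a$.

**Lemma 4.** *Whether or not team $a$ is swapped, take any of its regions other than those of its committee clients. There is a coordinate of $g^a$ on which no label in that region depends.*

*Proof.* In a member region $(a,k')$ with $k'\notin E$, every committee contains $k'$. If $k'$ lies in half $l$ of the columns, the entry $\sigma_l(E_l)$ is therefore never read.

In a referee region $(a,r',q,j)$ with $r'\ne r$, the entry $\sigma_3(r)$ is never read.

In the referee region $(a,r,q,j)$, the change (8) vanishes. This remains true after a swap: inputs in the region then avoid the flagged cell, so their sets $O^a$ are the same before and after the swap. ∎

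### A.5. Completing the Proof

Fix an additive ensemble. Draw $x\sim\mu$, the parameters from the prior, and the ensemble's random seeds. Let $\mathcal E$ be the event that all teams are special, so $\Pr(\mathcal E)\ge2^{-9}$.

On $\mathcal E$, move the masks using independent uniform $g^0,g^1,g^2$. Define *scenario $a$* by swapping the two teams other than $a$. In scenario $a$, team $a$ is in charge of $x$, and the label of $x$ is $\Psi(g^a)$.

Swaps are injective and preserve probability, and moves preserve the uniform law of the masks. Thus, for each $a$, the law of $x$ and scenario $a$, restricted to $\mathcal E$, is dominated by the product of $\mu$ and the prior.

**Coupling the samples.** Suppose all three scenarios are good. The regions of team $a$ depend only on teams $a$ and $a+1$. Team $a+1$ is swapped in both scenario $a$ and scenario $a-1$, so Lemma 3 compares the regions of team $a$ in these two scenarios.

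All committee clients of team $a$ but one have the same input distribution in both. For the remaining one, the total variation distance is at most $K\rho n_a/(DL^2)\le12\rho n_a/D$.

Draw the unlabeled samples for all three scenarios, independently across clients and independently of the masks. For each committee client of team $a$, couple its samples in scenarios $a$ and $a-1$ maximally. Given $\mathcal E$, the probability that some coupled pair differs is at most $3\cdot m\cdot24\rho/D\le1/4$.

Let $\mathcal E'\subseteq\mathcal E$ be the event that all scenarios are good and all coupled pairs agree. It does not depend on the $g^a$, and

$$\Pr(\mathcal E')\ge\tfrac34\,2^{-9}-o(1)\ge2^{-10}.$$

**Applying the obstruction.** On $\mathcal E'$, condition on everything except $g^0,g^1,g^2$. A client holding a region of team $a$ has a score at $x$ that depends only on $g^a$. Idle clients and holders of the remainder have constant scores.

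Let $U_a$ and $W_a$ be the total scores of the clients of team $a$ in scenarios $a$ and $a-1$, respectively. The committee clients have identical labeled samples in these scenarios, so their scores cancel in $U_a-W_a$. All other terms lie in $\mathcal A$ by Lemma 4. Hence $U_a-W_a\in\mathcal A$.

The total score in scenario $a$ has the form $U_a(g^a)+W_{a+1}(g^{a+1})+Z_a(g^{a+2})$. By Lemma 2, the conditional error probabilities of the three scenarios sum to at least $0.02$.

By domination, under the prior and $x\sim\mu$, the parameters are good and the ensemble errs at $x$ with probability at least $c_0=0.02\cdot2^{-10}/3$. Since $p\ge\rho\mu$, some good instance has expected error at least $c_0\rho$. Together with (7), this gives (5). ∎

## B. Proof of Theorem 2

### B.1. Reduction to a Dual Weight

Write $y=h(x)$. The integrand of (4) is at least $1$ when $V^{-y}\ge V^y$, so it bounds the classification error.

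It also bounds $V^{-y}/(V^y+V^{-y})$. If the denominator is at least $1$, this ratio is at most $V^{-y}$. Otherwise it is at most $1-V^y$. It therefore suffices to find $v$ with $\sup_\omega\mathcal L_\omega(v)\le\varepsilon$.

Truncating the entries of $v$ at $1$ does not increase (4). By compactness, the minimum in Algorithm 1 is attained, and it suffices to treat an arbitrary finite family of instances.

For such a family,

$$\max_\omega\mathcal L_\omega(v)=\max_{\pi,\nu}\ \mathbb E\big[\nu(1-V^y)+V^{-y}\big],$$

where $\omega$ is drawn from a prior $\pi$, and $\nu=\nu(\omega,S_1,\dots,S_K,x)\in[0,1]$. This expression is affine in $v$. It is linear in $(\pi,\pi\nu)$, which ranges over a polytope.

By linear programming duality, there are $\pi,\nu$ for which its infimum over $v\ge0$ equals the minimax value. That infimum is finite, so every entry of $v$ has a nonnegative coefficient. Consequently the minimax value is $\mathbb E\nu$, and for all $k$ and $y'\in\{\pm1\}$,

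$$\mathbb E[\nu\,\mathbf 1\{y=y'\}\mid S_k,x]\le\Pr[y\ne y'\mid S_k,x].\tag{9}$$

We show that (6) and (9) imply $\mathbb E\nu\le\varepsilon$.

### B.2. Notation

Draw $\omega\sim\pi$, the samples, and an independent uniform client $k$. Under the law $P$, draw a fresh $x\sim p$. Under the law $Q$, draw a fresh $x\sim p_k$. By (1), $Q\le KP$, and the two laws agree on all variables that do not involve $k$.

Let $S_k^t$ be the first $t$ examples of client $k$. A *system of depth $t$* is a family $\mathcal C$ of sets $C_k\subseteq\mathcal X$, where $C_k$ is determined by $S_k^t$. Define

$$\begin{aligned}
\operatorname{vol}(\mathcal C)&=P(x\in C_k),\\
\operatorname{load}(\mathcal C)&=\mathbb E_P[\nu\mathbf 1\{x\in C_k\}],\\
\operatorname{miss}(\mathcal C)&=\mathbb E_Q[\nu\mathbf 1\{x\notin C_k\}].
\end{aligned}$$

Splitting $\mathbb E_Q\nu$ according to whether $x\in C_k$ gives

$$\mathbb E\nu\le\operatorname{miss}(\mathcal C)+K\operatorname{load}(\mathcal C).\tag{10}$$

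Let $\hat h_k$ be any predictor determined by $S_k$. Apply (9) with $y'=\hat h_k(x)$, and use $\nu\le1$ where $\hat h_k$ errs. This gives

$$\operatorname{load}(\mathcal C)\le2P\big(x\in C_k,\ \hat h_k(x)\ne y\big).\tag{11}$$

Set

$$\lambda=\ln(2K),\quad r=\lceil\log_2(1+\ln K)\rceil,\quad\kappa=\frac\varepsilon{5r+2},\quad A=\frac{32}{\kappa^3},\quad B=\frac{28\lambda}{\kappa^2},$$

$$s_*=\Big(\frac{14\lambda K}\kappa\Big)^{1/\varphi^2},\qquad\zeta=\min\Big\{\frac1{As_*^\varphi},\ \frac\kappa{4K}\Big\}.$$

By [15], $\mathcal H$ has a $\zeta$-cover of size at most $e(d+1)(2e/\zeta)^d$ in the disagreement distance under $p$. Let $n$ be the logarithm of this bound, so $1\le n=O(d\ln(K/\varepsilon))$. Let $\bar h$ be a cover element nearest to $h$.

We have $As_*^\varphi=O(\kappa^{-3-1/\varphi}(\lambda K)^{1/\varphi})$, where $3+1/\varphi<4$ and $r=O(\ln\ln(8K))$. Therefore (6), with $C$ large enough, implies

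$$m\ge2\lceil Ans_*^\varphi\rceil.\tag{12}$$

### B.3. Three Lemmas

The first lemma says that a client's next example eventually reveals little about any variable that carries limited information on the instance.

**Lemma 5 (decoupling).** *Let $W$ be a function of $\omega$, the first $t$ examples of all clients, and independent randomness. Suppose $I(W;\omega\mid S_j^t)\le I_0$ for every client $j$, and let $u\ge1$ satisfy $t+u\le m$. Then some integer $i\in[t,t+u)$ has the following property. Let $\tilde Q$ be the law of $(k,S_k^i,W,x,y)$ obtained from $Q$ by making $W$ and $(x,y)$ conditionally independent given $(k,S_k^i)$. Every event $\mathcal F$ in these variables satisfies*

$$Q(\mathcal F)\le I_0/u+2\tilde Q(\mathcal F),\qquad\tilde Q(\mathcal F)\le2\big(I_0/u+Q(\mathcal F)\big).$$

*Proof.* Let $Z_{j,i}$ be the $i$-th example of client $j$. Given $\omega$, the examples after time $t$ are independent of $(W,S_j^t)$. The chain rule and data processing give

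$$\sum_{i=t}^{t+u-1}I(W;Z_{j,i+1}\mid S_j^i)\le I(W;\omega\mid S_j^t)\le I_0.$$

Choose $i$ for which the average of the summand over $j$ is at most $I_0/u$. Under $Q$, the tuple $(k,S_k^i,W,(x,y))$ has the law of $(k,S_k^i,W,Z_{k,i+1})$. Hence $\mathrm{KL}(Q\|\tilde Q)\le I_0/u$ on these variables.

Now apply $\mathbb E_Qf\le\mathrm{KL}(Q\|\tilde Q)+\ln\mathbb E_{\tilde Q}e^f$ to $f=\pm\mathbf 1_{\mathcal F}$. The claims follow from $e-1\le2$ and $1-1/e\ge1/2$. ∎

Next, removing inputs with uncertain labels makes the load much smaller than the volume.

**Lemma 6 (trimming).** *Let $\mathcal C$ have depth $t\ge1$, with $2t\le m$. There is a system $\mathcal C'$ of depth $2t$ with*

$$\operatorname{miss}(\mathcal C')\le\operatorname{miss}(\mathcal C)+\kappa,\qquad\operatorname{load}(\mathcal C')\le\frac4\kappa\Big(\frac nt+\zeta\Big)\operatorname{vol}(\mathcal C)+2\zeta.$$

*Proof.* Apply Lemma 5 with $W=\bar h$, $I_0=n$ and $u=t$. For each fixed $x$, let $\hat h_k(x)$ be the more likely value of $\bar h(x)$ given $(k,S_k^i)$. Let $\eta_k(x)$ be the conditional probability of the other value.

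Since $Q(\bar h(x)\ne y)\le\zeta$, we have

$$\mathbb E_Q\,\eta_k(x)\le\tilde Q(\bar h(x)\ne y)\le2(n/t+\zeta).$$

Put $\gamma=2(n/t+\zeta)/\kappa$ and $C'_k=\{x\in C_k:\eta_k(x)\le\gamma\}$. Markov's inequality gives the bound on the miss.

Under $P$, the input $x$ is independent of $(k,\omega,S_k)$. Hence

$$P(x\in C'_k,\ \hat h_k(x)\ne y)\le\gamma\operatorname{vol}(\mathcal C)+\zeta,$$

and (11) gives the bound on the load. ∎

Finally, a small load means that the inputs weighted by $\nu$ avoid the sets of most other clients. A client can learn this from its own sample and discard much of its set.

**Lemma 7 (shrinking).** *Let $\mathcal C$ have depth $t\ge1$. Let $T\ge1$ be an integer with $T\operatorname{load}(\mathcal C)\le\kappa$ and $3Tt\lambda/\kappa\le m$. There is a system $\mathcal C'$ of depth at most $3Tt\lambda/\kappa$ with*

$$\operatorname{miss}(\mathcal C')\le\operatorname{miss}(\mathcal C)+4\kappa,\qquad\operatorname{vol}(\mathcal C')\le\frac1{\kappa T}.$$

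*Proof.* Draw independent uniform clients $j_1,\dots,j_T$. Let $W$ consist of their indices and their first $t$ examples, and put $Y=\bigcup_lC_{j_l}$.

Given $\omega$, each example has density at most $2K$ with respect to the product of $p$ and a uniform label. Examples are conditionally independent, so any $M$ of them carry at most $M\lambda$ nats about $\omega$. Thus, for every $j$,

$$I(W;\omega\mid S_j^t)\le I(W,S_j^t;\omega)\le(T+1)t\lambda\le2Tt\lambda.$$

Apply Lemma 5 with $I_0=2Tt\lambda$ and $u=\lceil I_0/\kappa\rceil$. Since $\lambda/\kappa\ge2$, we have $t+u\le3Tt\lambda/\kappa$. For each fixed $x$, define

$$a_k(x)=\Pr[x\notin Y\mid k,S_k^i],\qquad C'_k=\{x\in C_k:a_k(x)\ge\kappa\}.$$

Let $\theta(x)$ be the fraction of clients $j$ with $x\in C_j$. Then

$$\kappa\operatorname{vol}(\mathcal C')\le P(x\in C_k\setminus Y)=\mathbb E_P[\theta(1-\theta)^T]\le1/T.$$

An input in $C_k\setminus C'_k$ either lies in $Y$ or satisfies the event $\mathcal F=\{x\notin Y,\ a_k(x)<\kappa\}$. For the first case,

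$$\mathbb E_Q[\nu\mathbf 1\{x\in Y\}]=\mathbb E_P[\nu\mathbf 1\{x\in Y\}]\le T\operatorname{load}(\mathcal C)\le\kappa.$$

For the second, $\tilde Q(\mathcal F)\le\kappa$ by the definition of $a_k$. Lemma 5 then gives $Q(\mathcal F)\le3\kappa$. ∎

### B.4. The Golden-Ratio Recursion

For $1\le s\le s_*$, say that a system has *scale $s$* if it has depth $t=\lceil Ans^\varphi\rceil$ and volume at most $B/s$. A system of smaller depth also counts as having depth $t$. For $s\le B$, the trivial system $C_k=\mathcal X$ has scale $s$ and zero miss.

Trim a system of scale $s$, as (12) permits. We have $n/t+\zeta\le2/(As^\varphi)$ and $1+\varphi=\varphi^2$. The resulting load is therefore at most

$$\frac{8B}{\kappa As^{\varphi^2}}+2\zeta\le\frac{7\lambda}{s^{\varphi^2}}+\frac\kappa{2K}\le\frac{14\lambda}{s^{\varphi^2}}.\tag{13}$$

The last step uses $\kappa/(2K)=7\lambda/s_*^{\varphi^2}$.

We claim that if $s'=s^{\varphi^2}\le s_*$, then a system of scale $s$ yields one of scale $s'$, with miss larger by at most $5\kappa$.

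If $s'\le B$, use the trivial system. Otherwise trim, and then shrink with

$$T=\Big\lceil\frac{s'}{\kappa B}\Big\rceil\le\frac{2s'}{\kappa B}.$$

By (13), $T$ times the load is at most $28\lambda/(\kappa B)=\kappa$, as Lemma 7 requires. The new volume is at most $1/(\kappa T)\le B/s'$. The new depth is at most

$$\frac{6Tt\lambda}\kappa\le\frac{24\lambda}{\kappa^2B}\,An\,s^{\varphi^2+\varphi}\le An\,(s')^\varphi\le m,$$

where we used $\varphi^2+\varphi=\varphi^3$ and (12). This proves the claim.

Start from $s_0=s_*^{\varphi^{-2r}}$. Since $s_*\le BK$ and $\ln B\ge1$, we have

$$\ln s_*\le(1+\ln K)\ln B\le\varphi^{2r}\ln B.$$

Hence $s_0\le B$, and the trivial system has scale $s_0$. Applying the claim $r$ times gives a system of scale $s_*$ with miss at most $5r\kappa$.

One final trimming gives miss at most $(5r+1)\kappa$ and, by (13), load at most $\kappa/K$. By (10),

$$\mathbb E\nu\le(5r+2)\kappa=\varepsilon.$$

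This completes the proof. ∎
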